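# Realizing Prescribed Flows with Stochastic Interpolants

Claude

*Autonomous unpublished manuscript*

## Abstract

Albergo and Vanden-Eijnden showed that interpolating between independent samples of a base and a target yields a solution of the continuity equation whose velocity minimizes a quadratic objective. We prove a converse. A finite-action solution between atomless laws, however rough its velocity, is produced exactly by a measurable interpolant as soon as its density is continuous and positive near a single time. Without any regularity or positivity, every finite-action flow of densities is a strong limit of flows produced by $C^\infty$ interpolants. Consequently their max-min problem has the optimal transport value for every base density and every target with finite second moments. We also determine how fast this value is approached. If the variance of the regression target is limited to $K$, the excess transport cost is $O(K^{-1})$ with a dimension-free constant, and $O(K^{-3})$ for a Gaussian base and a bounded target. Both exponents are sharp.

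## 1 Introduction

A continuous normalizing flow carries a base law $\mu_0$ on $\mathbb R^d$ to a target law $\mu_1$ along the ODE $\dot\gamma_t=v_t(\gamma_t)$. The intermediate laws solve
$$\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0.\tag{1}$$
Albergo and Vanden-Eijnden (2023) construct such velocities from a map $I_t$ with $I_0(x_0,x_1)=x_0$ and $I_1(x_0,x_1)=x_1$. They set
$$x_t=I_t(x_0,x_1),\qquad (x_0,x_1)\sim\mu_0\otimes\mu_1.\tag{2}$$
Their main theorem (Proposition 1) says that the law of $x_t$ solves (1), with $v$ the unique minimizer of
$$G_I(\hat v)=\mathbb E\int_0^1\big(|\hat v_t(x_t)|^2-2\dot x_t\cdot\hat v_t(x_t)\big)dt,\tag{3}$$
and that the minimum is minus the action $\iint|v_t|^2d\mu_tdt$. They deduce (Proposition 2) that maximizing this minimum over $I$ gives optimal transport, under two hypotheses: the optimal densities are images of a Gaussian under invertible $C^1$ maps, and the Benamou–Brenier equations have a classical solution.

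The main theorem leaves open which solutions of (1) arise in this way. The form (2) looks restrictive, because the endpoints are independent and they determine the whole path. Our **main contributions** show that it restricts very little.

- We turn the main theorem into an equivalence. Under a connectedness condition near one time, both the density and the velocity of a solution of (1) are reproduced exactly by an interpolant. The velocity only needs to be square integrable.
- With no such condition, flows of smooth interpolants are strongly dense among all finite-action flows of densities.
- The max-min problem has the optimal transport value without either of the two hypotheses above.
- We find the sharp trade-off between excess transport cost and regression variance $K$. It is $K^{-1}$ in general, and $K^{-3}$ for a Gaussian base and a bounded target.
- The supremum cannot be replaced by a maximum. For a base with full support, a continuous maximizer can exist only if the target has convex support.

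### 1.1 Related works

**From interpolants to flows.** The implication from (2) to (1) was also found by Liu et al. (2023) and Lipman et al. (2023). It has been extended to latent variables (Albergo et al., 2025) and to general measures and processes (Wald and Steidl, 2025). That direction is not new here.

**From flows to interpolants.** Albergo and Vanden-Eijnden (2023, Appendix D) realize density paths that are regular images of a Gaussian, by rotating one Gaussian sample into another. We reuse their rotation in Appendix E. Albergo et al. (2025) obtain Schrödinger bridges under an analogous hypothesis.

The closest recent work is Tsimpos et al. (2026), who ask when a process with independent endpoints has a straight flow. They construct such processes between Gaussians and remark that, even for $\mu_0=\mu_1$, they know no non-Gaussian example. Proposition 1 with $v=0$ supplies one for every continuous positive density with finite variance. They also prove non-existence for separated modes, using a zone that paths must cross but cannot enter. Our lower bounds make this idea quantitative for nearly optimal flows.

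**Changing the coupling.** Rectification (Liu et al., 2023) and minibatch transport (Pooladian et al., 2023) reduce the cost by giving up independence. Hertrich et al. (2025) show that rectification can stop at a non-optimal coupling. We keep the product coupling throughout.

**Generalized incompressible flows.** Brenier (1989) constructed random paths on the torus with uniform marginals and a prescribed endpoint law; see also Ambrosio and Figalli (2009). We borrow his device of passing through an independent intermediate point. In our problem the marginals vary, the mean velocity is also prescribed, and the path must be a function of its endpoints.

### 1.2 Notations and assumptions

Throughout, $\mu_0$ and $\mu_1$ have finite second moments, $\sigma_i^2$ is the trace of the covariance of $\mu_i$, and $W=W_2(\mu_0,\mu_1)$.

A weakly continuous curve of probability measures from $\mu_0$ to $\mu_1$ is identified with $\mu=\mu_t(dx)dt$. A pair $(\mu,v)$ is *admissible* if (1) holds in distributions and its action $\mathcal A(\mu,v)=\int|v|^2d\mu$ is finite. Its current is $j=v\mu$. We write $\rho$ for the density of $\mu$ when there is one.

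A *random path* is a random element $X$ of $H^1([0,1];\mathbb R^d)$ with $\mathbb E\int|\dot X_t|dt<\infty$. Set
$$\mu^X_t=\operatorname{law}(X_t),\qquad v^X_t(x)=\mathbb E[\dot X_t\mid X_t=x],\qquad j^X=v^X\mu^X.$$
This pair solves (1) by the chain rule. The *action*, *energy* and *variance* of $X$ are
$$\mathcal A(X)=\mathcal A(\mu^X,v^X),\qquad \mathcal E(X)=\mathbb E\int_0^1|\dot X_t|^2dt,\qquad \mathcal V(X)=\mathbb E\int_0^1|\dot X_t-v_t^X(X_t)|^2dt,$$
so that $\mathcal E=\mathcal A+\mathcal V$.

A *bridge* is a random path with $(X_0,X_1)\sim\mu_0\otimes\mu_1$. An *interpolant* is a Borel map $I$, with the boundary values above, for which (2) is a bridge. We call it *smooth* if it is $C^\infty$ in $(t,x_0,x_1)$, each $I_t$ is surjective, $\mathcal E(I)<\infty$, and $\mu^I$ has a density.

The objective (3) is defined for bounded Borel $\hat v$. If $\mathcal A(I)<\infty$, it extends continuously to $L^2(\mu^I)$, where its unique minimizer is $v^I$ and its minimum is $-\mathcal A(I)$.

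We use two classical results.

- *Superposition* (Ambrosio et al., 2008, Theorem 8.2.1). Every admissible pair has a *trajectory*: a random path $\gamma$ with $\gamma_t\sim\mu_t$ for all $t$ and $\dot\gamma_t=v_t(\gamma_t)$ for a.e. $t$. In particular $\mathcal A(\mu,v)\ge\mathbb E|\gamma_1-\gamma_0|^2\ge W^2$.
- *Optimal maps* (Brenier, 1991; McCann, 1997). If $\mu_0$ has a density, the optimal coupling is unique and is induced by $T=\nabla\phi$, with $\phi$ convex and lower semicontinuous. The path $(1-t)x_0+tT(x_0)$ is a trajectory of an admissible pair $(\mu^*,v^*)$ of action $W^2$, and $\mu_t^*$ has a density for $t<1$.

## 2 The Flows Generated by Stochastic Interpolants

Exact realization holds under either of the following conditions. Each concerns an arbitrarily short time interval, and neither involves the velocity.

**(C)** There are a time $c\in(0,1)$ and an open set $O\subset(0,1)\times\mathbb R^d$ on which $\mu$ has a density locally bounded above and away from zero. The slice $O_c=\{x:(c,x)\in O\}$ is connected, $\mu_c(O_c)=1$, and $\iint\ell\,d\mu_cd\mu_c<\infty$. Here $\ell(x,y)$ is the infimum of the lengths of paths from $x$ to $y$ in $O_c$.

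**(L)** There are an open interval $J\subset(0,1)$ and $L\ge1$ such that, for $t\in J$, $\mu_t$ has a density satisfying
$$\rho_t(x)^{1-l}\rho_t(y)^l\le L\,\rho_t((1-l)x+ly)\qquad(x,y\in\mathbb R^d,\ 0<l<1).$$

**Proposition 1.**

*(a) Let $\mu_0,\mu_1$ have no atoms, let $\mu$ be a weakly continuous curve between them satisfying (C) or (L), and let $v\in L^2(\mu)$. Then (1) holds if and only if there is an interpolant with $x_t\sim\mu_t$ for every $t$ and*
$$G_I(\hat v)=\int|\hat v-v|^2d\mu-\int|v|^2d\mu\quad\text{for all bounded Borel }\hat v.\tag{4}$$
*Under (L), the interpolant can be chosen with finite energy.*

*(b) Let $(\mu,v)$ be any admissible pair such that $\mu_0$ and $\mu$ have densities. Then there are smooth interpolants $I^n$ with*
$$\|\mu^{I^n}-\mu\|_{TV}+\|j^{I^n}-j\|_{TV}+|\mathcal A(I^n)-\mathcal A(\mu,v)|\longrightarrow0.$$

The proof occupies Appendices A–C. Several comments explain its scope.

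- An admissible pair satisfies (C) whenever its density is continuous and positive on some $J\times\mathbb R^d$. Condition (L) covers densities within a constant factor of log-concave ones.
- In (b), the objectives converge to the right side of (4), uniformly over fields bounded by any given constant. Their minimum values converge as well.
- Connectedness cannot be dropped from (a). If $\mu_t=\mu_0$ for all $t$ and the support has two separated pieces, a path with these marginals stays in one piece. Its endpoints are then dependent.
- Finite energy cannot be required under (C) alone. Take $d=1$ and $\rho_t=\rho$, with distribution function $F$. For $0\le g\in C_c(\mathbb R)$, a bridge with these marginals satisfies
$$2\int gF(1-F)=\mathbb E\Big|\int_{X_0}^{X_1}g\Big|\le\mathcal E(X)^{1/2}\|g\|_{L^2(\rho)}.$$
Hence $\mathcal E(X)\ge4\int F^2(1-F)^2/\rho$. This is infinite for a smooth positive density with a sequence of sufficiently deep valleys.

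The proof of (a) has three ingredients.

**Switching trajectories.** Draw two independent trajectories of $(\mu,v)$. Follow one, cross quickly to the other at a random time, and follow that one to the end. The endpoints are independent. The crossing is fast, but its two directions are equally likely, so the large velocity cancels in the conditional mean.

**Removing the error.** Use this bridge for half of the mass. What remains of $(\mu,j)$ is again a nonnegative solution of (1), so the construction can be repeated. The resulting geometric series sums exactly to $(\mu,j)$.

**Removing the latent variable.** Encode $x_0$ and $x_1$ as uniform variables and add them modulo one, as in a one-time pad. The sum is independent of each endpoint separately. It can therefore supply the randomness for both halves of the path.

**Reaching optimal transport.** The variance $\mathcal V(I)$ is the residual loss when $\dot x_t$ is regressed on $x_t$. To measure how much of it is needed to approach optimality, define
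$$\Delta(K)=\inf\{\mathcal A(I)-W^2:\ I\text{ smooth},\ \mathcal V(I)\le K\}.$$

**Proposition 2.** *Let $\mu_0$ have a density, and let $\mu_1$ be arbitrary. Then*
$$\sup_{I\text{ smooth}}\ \min_{\hat v}G_I(\hat v)=-W^2,\qquad \Delta(K)\le\frac{20\,\sigma_0^2\sigma_1^2}{K}\quad\text{for }K>12\sigma_0\sigma_1.$$
*If $I^n$ is any maximizing sequence and $\gamma^n$ is any trajectory of its flow, then*
$$\mathbb E\int_0^1\big|\dot\gamma^n_t-(T(\gamma^n_0)-\gamma^n_0)\big|^2dt\longrightarrow0.$$

This is proved in Appendix D.

### 2.1 Gaussian base

For the standard base, the rate is cubic.

**Proposition 3.** *Let $\mu_0=N(0,\mathrm{Id})$ and let $\mu_1$ be supported in $\{|x|\le R\}$. Then*
$$\Delta(K)\le4R^4\Big(\frac{8d}{K}\Big)^3\qquad\text{for }K\ge16\,d\max(1,R).$$

The proof, in Appendix E, does all the mixing near $t=0$, before the optimal flow has had time to open large gaps.

### 2.2 Lower bounds and attainment

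Say that $\mu_1$ is *$(\delta,\alpha)$-split* if its support is the union of two closed sets at distance $\delta>0$, with masses $\alpha$ and $1-\alpha$, where $0<\alpha<1$.

**Proposition 4.** *Let $\mu_0$ have a density.*

*(a) If $\mu_0=\mu_1$ is $(\delta,\alpha)$-split, every finite-energy bridge satisfies*
$$\mathcal A(X)\,\mathcal E(X)\ge\tfrac32\alpha^2(1-\alpha)^2\delta^4.$$

*(b) If $\mu_1$ is split, there is $c_0=c_0(\mu_0,\mu_1)>0$ such that every finite-energy bridge satisfies*
$$\mathcal A(X)-W^2\ge c_0\,(1+\mathcal E(X))^{-3}.$$

*(c) If $\mu_0$ has full support and a continuous interpolant has action $W^2$, then $\mu_1$ has convex support.*

See Appendix F for the proof. Since $\mathcal E=\mathcal A+\mathcal V$, these bounds match the preceding ones.

- For two narrow bumps of equal mass, (a) gives $\liminf_{K\to\infty} K\Delta(K)\ge(\frac32-o(1))\sigma_0^2\sigma_1^2$, where $o(1)$ vanishes with their width. Proposition 2 is thus optimal up to a universal factor.
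- For a Gaussian base and **every** target with compact disconnected support, $\Delta(K)\asymp K^{-3}$ as $K\to\infty$. By (b), neither latent variables nor another base density can improve the exponent.
- The interpolant in Proposition 1(a) cannot always be continuous. Take a Gaussian base and the uniform target on $\{1<|x|<2\}$, with $d\ge2$. The map $T$ is a radial diffeomorphism away from the origin, so $\mu^*$ satisfies (C) with $O=\{|x|>t\}$. A Borel maximizer exists, while (c) excludes a continuous one.

## 3 Discussion and Open Questions

Independent endpoints cost nothing in the optimal value of the action. Their cost is regression variance, at the rates found above.

These are existence results. The interpolants depend on the flow to be realized, and we give no algorithm for finding them. We also do not give a necessary and sufficient condition for exact realization with finite energy. The best asymptotic constant in Proposition 2 lies between $3/2$ and $20$ and remains to be determined.

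## Appendix A. Switching between two trajectories

The construction works on any compact time interval. Let $\gamma,\gamma'$ be independent copies of a trajectory of an admissible pair $(\mu,v)$. Choose three parameters, which may depend measurably on $(\gamma,\gamma')$:

- a number $m\in(0,\frac12]$;
- a *clock* $s_t$, Lipschitz and nondecreasing from $0$ to $1$;
- a continuous piecewise affine $\kappa:[0,1]\to\mathbb R^d$, with $\kappa(0)=\kappa(1)=0$ and $\mathbb E\int|\kappa'|<\infty$.

Set $h_t=\sin^2(\pi s_t/2)$ and $w_t=4mh_t(1-h_t)=m\sin^2(\pi s_t)$. Then $w/2\le\min(h,1-h)$ and $|\dot w|\le2\dot h$. Also
$$\frac{\dot h^2}{w}=\frac{\pi^2\dot s^2}{4m},\qquad\frac{\dot w^2}{w}=4\pi^2m\cos^2(\pi s)\,\dot s^2.\tag{A.1}$$
Quotients by $w$ are taken to be zero where $w=0$.

Independently of $(\gamma,\gamma')$, draw $U$ uniform on $(0,1)$ and an independent fair sign $\varsigma$. Let $\lambda_t$ be the projection of $\frac12+(h_t-U)/w_t$ onto $[0,1]$, with $\lambda_t=h_t$ when $w_t=0$. For fixed $U$, this is a Lipschitz function going from $0$ to $1$. Put $\Lambda=\lambda$ if $\varsigma=1$, and $\Lambda=1-\lambda$ otherwise.

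Condition on $(\gamma,\gamma')$. Then $\Lambda_t$ takes each of the values $0,1$ with probability $(1-w_t)/2$. On the remaining event $\{|U-h_t|<w_t/2\}$, it is uniform on $(0,1)$ and independent of $\varsigma$, and
$$\dot\Lambda_t=\varsigma\frac{\dot h_t}{w_t}-\Big(\Lambda_t-\frac12\Big)\frac{\dot w_t}{w_t}.\tag{A.2}$$
Since $|\dot w|\le2\dot h$, the function $\Lambda$ is monotone. Define
$$\Phi_t(l)=(1-l)\gamma_t+l\gamma'_t+\kappa(l),\qquad X_t=\Phi_t(\Lambda_t),$$
$$V_t(l)=\partial_t\Phi_t(l)-\Big(l-\frac12\Big)\frac{\dot w_t}{w_t}\partial_l\Phi_t(l),\qquad\mathcal B=\mathbb E\iint w_t|V_t(l)|^2dl\,dt.$$
Define space-time measures $\nu^\pm$ and a field $v^+$ by
$$\int f\,d\nu^-=\mathbb E\int w_t\frac{f(t,\gamma_t)+f(t,\gamma_t')}2dt,$$
$$\int f\,d\nu^+=\mathbb E\iint w_tf(t,\Phi_t(l))\,dl\,dt,\qquad\int fv^+d\nu^+=\mathbb E\iint w_tf(t,\Phi_t(l))V_t(l)\,dl\,dt.$$
Jensen's inequality gives $\int|v^+|^2d\nu^+\le\mathcal B$.

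**Lemma A.1.** *The path $X$ is a bridge. With $\bar{\mathcal A}=\int|v|^2d(\mu-\nu^-)+\mathcal B$, it satisfies*
$$\mathbb E\int|\dot X|\le2\,\mathbb E\int|\dot\gamma|+2\,\mathbb E\sup_t|\gamma_t|+\mathbb E\int|\kappa'|,\tag{A.3}$$
$$\mu^X=\mu-\nu^-+\nu^+,\qquad j^X=v(\mu-\nu^-)+v^+\nu^+,\tag{A.4}$$
$$\mathcal A(X)\le\bar{\mathcal A},\qquad\mathcal E(X)=\bar{\mathcal A}+\mathbb E\iint\frac{\dot h_t^2}{w_t}|\partial_l\Phi_t(l)|^2dl\,dt.\tag{A.5}$$

*Proof.* For either value of $\varsigma$, the path starts on one of the two independent trajectories and ends on the other. Its endpoints therefore have the product law. Monotonicity of $\Lambda$ gives (A.3).

Almost everywhere on $\{\Lambda_t\in\{0,1\}\}$ we have $\dot X_t=v_t(X_t)$. Elsewhere, (A.2) gives
$$\dot X_t=V_t(\Lambda_t)+\varsigma\frac{\dot h_t}{w_t}\partial_l\Phi_t(\Lambda_t).$$
The last term has mean zero given $(\gamma,\gamma',\Lambda_t)$. This proves (A.4) and the formula for $\mathcal E$. Since $X_t$ is a function of these three variables, Jensen's inequality gives the bound on $\mathcal A$. ∎

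We will often use $\mathbb E\sup_t|\gamma_t|^2\le2\mathbb E|\gamma_0|^2+2\mathcal A(\mu,v)$.

## Appendix B. Proof of Proposition 1(a)

For any interpolant, $G_I(\hat v)=\int|\hat v|^2d\mu^I-2\int\hat v\cdot dj^I$. When $\mu^I=\mu$, identity (4) is therefore equivalent to $j^I=v\mu$, which implies (1).

Conversely, suppose that $(\mu,v)$ is admissible. Under (L), let $c$ be the midpoint of $J$. Steps 1 and 2 take place on $[0,c]$.

**Step 1: a small relative error.** Let $(\tilde\mu,\tilde v)$ be an admissible pair from $\mu_0$ to $\mu_c$, with action $\tilde{\mathcal A}$ and $\frac12\mu\le\tilde\mu\le2\mu$. Let $0<\varepsilon\le\frac14$. We claim that Appendix A can be applied to this pair so that
$$\nu^\pm\le\varepsilon\tilde\mu,\qquad\mathcal B\le C\varepsilon(1+\tilde{\mathcal A}),\qquad\mathbb E\int|\dot X|\le C(1+\tilde{\mathcal A}).\tag{B.1}$$
Under (L), we claim in addition that $\mathcal E(X)\le C(1+\tilde{\mathcal A})/\varepsilon$. The constant $C$ does not depend on $\varepsilon$ or $(\tilde\mu,\tilde v)$.

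*Case (L).* Let $t\in J$ and let $Y,Y'$ be independent with law $\mu_t$. By (L) and Hölder's inequality, the density of $(1-l)Y+lY'$ at $x$ is
$$\begin{aligned}\int\rho_t(x-lz)\rho_t(x+(1-l)z)\,dz&\le L\rho_t(x)\int\rho_t(x-lz)^l\rho_t(x+(1-l)z)^{1-l}dz\\&\le L\rho_t(x)\,l^{-dl}(1-l)^{-d(1-l)}\le2^dL\rho_t(x).\end{aligned}$$
Take $\kappa=0$, a fixed clock that varies only within $J$, and a constant $m$. The comparison between $\tilde\mu$ and $\mu$ gives $\nu^+\le2^{d+3}Lm\tilde\mu$, and clearly $\nu^-\le m\tilde\mu$. Choose $m=\varepsilon/(2^{d+3}L)$. The remaining claims follow from (A.1), (A.3) and (A.5).

*Case (C).* Fix an exhaustion of $O$ by compact sets whose interiors cover $O$. Enumerate all triples $(\kappa_n,\delta_n,\mathcal K_n)$ in which $\kappa_n$ has rational break points and vertices, $\delta_n\in(0,c)$ is rational, and $\mathcal K_n$ belongs to the exhaustion. The *type* of $(\gamma,\gamma')$ is the first $n$ for which, with $\kappa=\kappa_n$,
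$$(t,\Phi_t(l))\in\mathcal K_n\ \text{ for all }(t,l)\in[c-\delta_n,c]\times[0,1],\qquad\int|\kappa_n'|\le2\ell(\gamma_c,\gamma_c')+1.$$
These are Borel conditions.

A type exists almost surely. Indeed, join $\gamma_c$ to $\gamma'_c$ by a polygonal path in $O_c$ of length at most $\ell+\frac12$, parametrized with rational break points. Subtract the chord, whose length is at most $\ell$, and move the interior vertices slightly to rational points. Openness of $O$ and continuity of $\gamma,\gamma'$ then provide $\delta_n$ and $\mathcal K_n$.

On type $n$, use $\kappa_n$, the clock $s_t=(1-(c-t)/\delta_n)_+$, and a number $m_n$ to be chosen.

The contribution of this type to $\nu^+$ is supported in $\mathcal K_n$ and has density at most $2^dm_n\operatorname{ess\,sup}_{\mathcal K_n}\tilde\rho$. To see this for $l\le\frac12$, bound the indicator of the type by $\mathbf 1_{\mathcal K_n}(t,\gamma_t)$ and condition on $\gamma'$. Then $\Phi_t(l)$ is a translate of $(1-l)\gamma_t$. For $l>\frac12$, exchange the roles of the trajectories.

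Since $\tilde\rho$ is bounded above and below on $\mathcal K_n$, this contribution is at most $m_nC_n\tilde\mu$. By (A.1), the contribution of type $n$ to $\mathcal B$ is $m_nB_n$. Here $C_n$ and $B_n$ are finite and independent of $m_n$. Choose $0<m_n\le\varepsilon$ with $\sum_nm_n(C_n+B_n)\le\varepsilon$. This gives the first two bounds in (B.1). The third follows from (A.3), because $\tilde\mu_c=\mu_c$ and $\ell$ is integrable.

**Step 2: iteration.** For $k\ge0$ let $\varepsilon_k=(k+2)^{-2}$, so that $\prod(1-\varepsilon_k)=\frac12$ and $\prod(1+\varepsilon_k)\le2$. Start from $(\mu^0,j^0)=(\mu,j)$. Given $(\mu^k,j^k)$, with velocity $v^k$ and action $\mathcal A_k$, let $X^k$ be the bridge from Step 1 with $\varepsilon=\varepsilon_k$. Set
$$(\mu^{k+1},j^{k+1})=2(\mu^k,j^k)-(\mu^{X^k},j^{X^k}).$$
This solves the linear equation $\partial_t\mu+\nabla\cdot j=0$. It is weakly continuous, has mass one, and has the same endpoints.

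Write $a^\pm=d\nu^\pm/d\mu^k\in[0,\varepsilon_k]$. By (A.4),
$$\mu^{k+1}=(1+a^--a^+)\mu^k,\qquad j^{k+1}=\big((1+a^-)v^k-a^+v^+\big)\mu^k.$$
Thus $\frac12\mu_t\le\mu_t^{k+1}\le2\mu_t$ for a.e. $t$, and for every $t$ by weak continuity. The triangle inequality in $L^2(\mu^k)$ gives
$$\sqrt{\mathcal A_{k+1}}\le(1-\varepsilon_k)^{-1/2}\Big((1+\varepsilon_k)\sqrt{\mathcal A_k}+\sqrt{\varepsilon_k\mathcal B}\Big).$$
By (B.1), $1+\sqrt{\mathcal A_{k+1}}\le(1+C'\varepsilon_k)(1+\sqrt{\mathcal A_k})$. Hence the induction continues and $\sup_k\mathcal A_k<\infty$.

Telescoping gives
$$(\mu,j)=\sum_{k<n}2^{-k-1}(\mu^{X^k},j^{X^k})+2^{-n}(\mu^n,j^n),$$
and the last term tends to zero in total variation. Let $X^-$ be the mixture of the $X^k$ with weights $2^{-k-1}$. Its endpoints have law $\mu_0\otimes\mu_c$, its mean length is finite by (B.1), and its marginals and current are exactly $(\mu,j)$ on $[0,c]$. Under (L), its energy is at most a constant times $\sum_k2^{-k}(k+2)^2<\infty$.

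Reversing time gives a path $X^+$ on $[c,1]$ with the corresponding properties.

**Step 3: a function of the endpoints.** By disintegration and the standard randomization of a probability kernel, there are Borel path-valued maps $F^\pm(x,y,u)$ with the following property. For uniform $U$, the path $F^\pm(x,y,U)$ has the conditional law of $X^\pm$ given that its endpoints are $(x,y)$.

Since $\mu_i$ has no atoms, some Borel map $u_i$ pushes it to the uniform law on $\mathbb R/\mathbb Z$. Put
$$\Theta=u_0(x_0)+u_1(x_1).$$
This variable is uniform conditionally on $x_0$, and also conditionally on $x_1$. Choose a Borel function $(Y,U)$ of $\Theta$ with law $\mu_c\otimes\mathrm{Unif}(0,1)$. Each of the triples $(x_0,Y,U)$ and $(Y,x_1,U)$ then has independent entries. Define
$$I_t(x_0,x_1)=\begin{cases}F^-_t(x_0,Y,U),&t\le c,\\F^+_t(Y,x_1,U),&t\ge c.\end{cases}$$
Almost surely, the two pieces meet at $Y$ and have the required outer endpoints. On the exceptional Borel null set, use $(1-t)x_0+tx_1$.

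The pieces have the laws of $X^-$ and $X^+$. Their joint law affects neither the marginals, nor the current, nor the energy. Thus $\mu^I=\mu$ and $j^I=j$, with finite energy under (L). ∎

## Appendix C. Proof of Proposition 1(b)

For finite-energy random paths, define the pseudometric
$$\mathsf d(X,Y)=\|\mu^X-\mu^Y\|_{TV}+\|j^X-j^Y\|_{TV}+|\mathcal E(X)-\mathcal E(Y)|+|\mathcal A(X)-\mathcal A(Y)|.$$

**Lemma C.1.** *Let $X$ be a finite-energy bridge such that $\mu_0$ and $\mu^X$ have densities. Then there are smooth interpolants with $\mathsf d(I^n,X)\to0$.*

*Proof.* We first record a criterion for convergence of the action.

$(*)$ If the densities and currents of $X^n$ converge in $L^1$ to those of $X$, and $|\dot X^n_t|^2$ is uniformly integrable for $\mathbb P\otimes dt$, then $\mathcal A(X^n)\to\mathcal A(X)$.

Indeed, by Jensen's inequality $|v_t^{X^n}(X^n_t)|^2$ is uniformly integrable. We may therefore truncate $|v|^2$ at a large level $M^2$, with uniformly small error. The truncated integrand $\min(|j|^2/\rho,M^2\rho)$ is a Lipschitz function of the densities $(\rho,j)$, which proves $(*)$.

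**Step 1: adding noise.** Let $\xi$ be uniform on $[0,1)^d$ and independent of all else, and let $g_t=\varepsilon t(1-t)$. The density of $X_t+g_t\xi$ is that of $X_t$ convolved with the law of $g_t\xi$. The same holds for the current, up to an $L^1$ error $O(\varepsilon)$. Continuity of translations in $L^1$ and $(*)$ give $\mathsf d(X+g\xi,X)\to0$ as $\varepsilon\to0$. We now fix $\varepsilon$.

**Step 2: continuity at fixed noise.** Suppose that $Y^n\to Y$ in law in $H^1$, that $\int|\dot Y^n|^2dt$ is uniformly integrable, and that $g^n\to g$ in $C^1$ with $g^n>0$ on $(0,1)$. We claim that
$$\mathsf d(Y^n+g^n\xi,\ Y+g\xi)\to0.\tag{C.1}$$
By Skorokhod's representation we may assume almost sure convergence. Then $\dot Y^n\to\dot Y$ in $L^2(\mathbb P\otimes dt)$, so the energies converge.

Given $Y^n$, the density at time $t$ is the normalized indicator $k^n_t$ of the cube $Y^n_t+g^n_t[0,1)^d$. The current is
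$$k^n_t(x)\Big(\dot Y_t^n+\dot g_t^n\,\frac{x-Y^n_t}{g^n_t}\Big).$$
The cubes converge for each $t\in(0,1)$, and the fraction is bounded by $\sqrt d$ on them. Both expressions therefore converge in $L^1(\mathbb P\otimes dt\otimes dx)$. Together with $(*)$, this proves (C.1).

**Step 3: a smooth latent description.** By randomization, $X$ has the law of
$$(1-t)x_0+tx_1+b_t(x_0,x_1,U).\tag{C.2}$$
Here $U$ is independent and uniform on $\mathbb R/\mathbb Z$, and $b\in L^2(\mu_0\otimes\mu_1\otimes du;H^1_0)$. Smooth functions with compact support in $(0,1)\times\mathbb R^{2d}\times\mathbb R/\mathbb Z$ are dense in this space. By (C.1), it suffices to approximate $Y+g\xi$, where $Y$ has the form (C.2) with such a smooth $b$.

**Step 4: extracting the noise from $x_0$.** Write $Nx_0=k+\theta$, with $k\in\mathbb Z^d$ and $\theta\in[0,1)^d$. Let $U_N=k_1/\sqrt N \bmod 1$. The density of $x_0$ yields two facts.

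- The triple $(k/N,x_1,U_N)$ converges in law to $(x_0,x_1,U)$. This follows from the Riemann–Lebesgue lemma, since $k_1/\sqrt N$ is within $N^{-1/2}$ of $\sqrt N(x_0)_1$.
- The laws of $(k,\theta)$ and $(k,\xi)$ are $o(1)$ apart in total variation, since the averages of $\rho_0$ over the grid cells converge to $\rho_0$ in $L^1$.

Choose $\chi_N\in C_c^\infty((0,1)^d;[0,1])$ equal to one on a set whose measure tends to one. Define
$$\Psi^N_t=\chi_N(\theta)\big[b_t(k/N,x_1,U_N)+g_t\theta\big],\qquad I^N_t=(1-t)x_0+tx_1+z_N\Psi^N_t.$$
The function $\Psi^N$ is bounded, is $C^\infty$, and vanishes at $t=0,1$. By Brouwer's theorem, each $I_t^N$ is surjective.

For $t<1$, the determinant $\det((1-t)\mathrm{Id}+z\nabla_{x_0}\Psi^N_t)$ is a nonzero polynomial in $z$. By Fubini's theorem, we can choose $z_N\in(1-1/N,1)$ at which it is nonzero $dt\otimes\mu_0\otimes\mu_1$-almost everywhere. Then $\mu^{I^N}$ has a density. The speed is at most $|x_1-x_0|+C$, so $I^N$ is a smooth interpolant.

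On $\{\chi_N(\theta)=1\}$ we have $I^N=Y^N+g^N\theta$, where
$$Y^N_t=(1-t)\frac kN+tx_1+z_Nb_t\Big(\frac kN,x_1,U_N\Big),\qquad g^N_t=\frac{1-t}N+z_Ng_t.$$
By the second fact, the path laws of $I^N$ and $Y^N+g^N\xi$ are $o(1)$ apart in total variation. Both speeds are bounded by $|x_1-x_0|+C$, uniformly in $N$. Their marginals, currents and energies therefore differ by $o(1)$.

By the first fact, (C.1) applies to $Y^N+g^N\xi$. A final use of $(*)$ gives $\mathsf d(I^N,Y+g\xi)\to0$. ∎

*Proof of Proposition 1(b).* Apply Lemma A.1 with $\kappa=0$, $s_t=t$ and constant $m$. The bridge $X$ has finite energy. The measure $\mu^X$ has a density, because $\gamma_t$ and $\gamma_t'$ are independent and have densities for a.e. $t$.

The masses of $\nu^\pm$ are at most $m$, and $\mathcal B=O(m)$. By (A.4) and Cauchy–Schwarz, $(\mu^X,j^X)\to(\mu,j)$ in total variation as $m\to0$. By (A.5), $\limsup\mathcal A(X)\le\mathcal A(\mu,v)$. Fatou's lemma for $|j|^2/\rho$ gives the matching lower limit. Lemma C.1 and a diagonal argument complete the proof. ∎

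## Appendix D. Proof of Proposition 2

If $\sigma_1=0$, the linear interpolant is optimal and has zero variance. Assume $\sigma_1>0$.

Apply Lemma A.1 to the straight trajectories of $(\mu^*,v^*)$, with $\kappa=0$, constant $m$, and
$$s_t=\frac{t\sigma_1}{\sigma_t},\qquad\sigma_t=(1-t)\sigma_0+t\sigma_1,\qquad\dot s_t=\frac{\sigma_0\sigma_1}{\sigma_t^2}.$$
Let $D=\gamma'-\gamma$. Then
$$V_t(l)=\tfrac12(\dot\gamma+\dot\gamma')+(l-\tfrac12)\Big(\dot D-\frac{\dot w}wD\Big).$$
Integrating in $l$ and using $\ddot D=0$, we obtain
$$\bar{\mathcal A}-W^2=\mathbb E\int_0^1w\Big(\frac1{12}\Big|\dot D-\frac{\dot w}wD\Big|^2-\frac14|\dot D|^2\Big)dt=\mathbb E\int_0^1\Big(\frac{\dot w^2}{12w}|D|^2-\frac16\frac d{dt}(wD\cdot\dot D)\Big)dt.$$
The total derivative integrates to zero. Since $\mathbb E|D_t|^2\le2\sigma_t^2$, formulas (A.1) and (A.5) give
$$\bar{\mathcal A}-W^2\le\frac{\pi^2}3m\sigma_0\sigma_1,\qquad\mathcal E(X)-\bar{\mathcal A}\le\frac{\pi^2}{2m}\sigma_0\sigma_1.$$
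Choose $m=6\sigma_0\sigma_1/K\le\frac12$. Then
$$\mathcal V(X)\le\mathcal E(X)-W^2\le\frac{7\pi^2}{12m}\sigma_0\sigma_1<K,\qquad\mathcal A(X)-W^2\le\frac{2\pi^2\sigma_0^2\sigma_1^2}K.$$
As in Appendix C, $\mu^X$ has a density. Lemma C.1 and $2\pi^2<20$ give the bound on $\Delta(K)$. The max-min identity follows by letting $K\to\infty$, since $\min G_I=-\mathcal A(I)\le-W^2$.

For the last assertion, write
$$\mathcal A(I^n)-W^2=\mathbb E\int_0^1|\dot\gamma^n_t-(\gamma^n_1-\gamma^n_0)|^2dt+\big(\mathbb E|\gamma^n_1-\gamma^n_0|^2-W^2\big).\tag{D.1}$$
Both terms are nonnegative, so both tend to zero. By tightness and uniqueness of the optimal coupling, $(\gamma^n_0,\gamma^n_1)$ converges in law to $(x_0,T(x_0))$.

The marginals are fixed, so for bounded continuous $S$ we have $\|\gamma_1^n-S(\gamma_0^n)\|_{L^2}\to\|T-S\|_{L^2(\mu_0)}$. Therefore
$$\limsup_n\|\gamma_1^n-T(\gamma_0^n)\|_{L^2}\le2\|T-S\|_{L^2(\mu_0)}.$$
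The right side can be made arbitrarily small. Combining this with (D.1) finishes the proof. ∎

## Appendix E. Proof of Proposition 3

Norms in this appendix are those of $L^2(\mu_0)$, with the Hilbert–Schmidt norm on matrices. Let $Z,Z'$ be independent standard Gaussians, and put $M=R^2\sqrt d$.

**Smoothing the optimal map.** For $0<\eta<\pi/2$, set $S_\eta(y)=\mathbb E\,T(y\cos\eta+Z\sin\eta)$. This is the gradient of a smooth convex function, and $|S_\eta|\le R$. Gaussian integration by parts gives
$$0\preceq\nabla S_\eta\preceq R\cot\eta\ \mathrm{Id},\qquad\mathbb E\operatorname{tr}\nabla S_\eta(Z)=\mathbb E\,Z\cdot S_\eta(Z)\le R\sqrt d.$$
Hence $\|\nabla S_\eta\|^2\le M\cot\eta$.

If $T=\sum T_n$ is the Hermite expansion, then $S_\eta=\sum(\cos\eta)^nT_n$ and $\|\nabla S_\eta\|^2=\sum n(\cos\eta)^{2n}\|T_n\|^2$. It follows that
$$\|T-S_\eta\|^2\le\sum_n\big(1-(\cos\eta)^{2n}\big)\|T_n\|^2=\int_0^\eta2\tan q\,\|\nabla S_q\|^2dq\le2M\eta.\tag{E.1}$$

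**The bridge.** Put $\tau=8d/K$ and $\eta=M\tau^2/d$. The hypothesis on $K$ gives $\tau,\eta\le\frac12$. Define
$$\vartheta_t=\frac\pi2\min\Big(\frac t\tau,1\Big),\qquad Y_t=Z\cos\vartheta_t+Z'\sin\vartheta_t,\qquad\beta_t=\min\Big(t,\frac{\tau(1-t)}{1-\tau}\Big),$$
$$F_t(y)=(1-t)y+(t-\beta_t)T(y)+\beta_tS_\eta(y),\qquad X_t=F_t(Y_t).$$
The map $F_t$ is smooth for $t\le\tau$, and $Y_t=Z'$ afterwards. Thus $X$ has $H^1$ paths, with independent endpoints $Z$ and $T(Z')$. Monotonicity gives $|F_t(y)-F_t(y')|\ge(1-t)|y-y'|$, so $X_t$ has a density for $t<1$.

We have
$$\dot X_t=\partial_tF_t(Y_t)+\mathbf 1_{t<\tau}\nabla F_t(Y_t)\dot Y_t.$$
For $t<\tau$, the vector $\dot Y_t$ is independent of $Y_t$ and has law $N(0,\frac{\pi^2}{4\tau^2}\mathrm{Id})$. The second term is therefore centered given $Y_t$.

Moreover, $\partial_tF_t=T-\mathrm{id}+\dot\beta_t(S_\eta-T)$, with $\int\dot\beta=0$ and $\int\dot\beta^2=\tau/(1-\tau)$. By (E.1),
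$$\mathcal A(X)\le\bar{\mathcal A}:=\int_0^1\|\partial_tF_t\|^2dt=W^2+\frac\tau{1-\tau}\|T-S_\eta\|^2\le W^2+4M\tau\eta.$$
Also,
$$\mathcal E(X)-\bar{\mathcal A}=\frac{\pi^2}{4\tau^2}\int_0^\tau\|(1-t)\mathrm{Id}+t\nabla S_\eta\|^2dt\le\frac{\pi^2}{4\tau^2}\Big(2d\tau+\frac{2\tau^3M}{3\eta}\Big)=\frac{2\pi^2d}{3\tau}.$$
Since $4M\tau\eta=4\eta^2d/\tau\le d/\tau$, we get $\mathcal V(X)\le\mathcal E(X)-W^2<8d/\tau=K$. Finally, $4M\tau\eta=4R^4\tau^3$, and Lemma C.1 gives the result. ∎

## Appendix F. Proof of Proposition 4

Let $r(y)=\operatorname{dist}(y,\operatorname{supp}\mu_1)$. In (a) and (b), call the two pieces of the support $\Sigma^-$ and $\Sigma^+$, and set
$$f(y)=\frac4{\delta^2}\int_0^{\operatorname{dist}(y,\Sigma^-)}\min(u,\delta-u)_+\,du.$$
Then $0\le f\le1$, with $f=0$ on $\Sigma^-$ and $f=1$ on $\Sigma^+$. Along any absolutely continuous curve,
$$\Big|\frac d{dt}f(y_t)\Big|\le\frac4{\delta^2}r(y_t)|\dot y_t|.\tag{F.1}$$

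**Proof of (a).** Write $\mathcal A=\mathcal A(X)$ and $\mathcal E=\mathcal E(X)$. The actions on $[0,t]$ and $[t,1]$ are at least $W_2^2(\mu^X_t,\mu_1)/t$ and $W_2^2(\mu^X_t,\mu_1)/(1-t)$, respectively. Hence $\mathbb E\,r(X_t)^2\le t(1-t)\mathcal A$. By independence, (F.1) and Cauchy–Schwarz,
$$2\alpha(1-\alpha)=\mathbb E|f(X_1)-f(X_0)|\le\frac4{\delta^2}\sqrt{\frac{\mathcal A\mathcal E}6}.$$
Squaring proves (a). ∎

**Coordinates adapted to the optimal flow.** We use the parametrization of Minty (1962), which Carlier et al. (2023) also use to control a duality gap. For $0<t<1$, every $x\in\mathbb R^d$ has a unique representation
$$x=(1-t)P_t(x)+tQ_t(x),\qquad Q_t(x)\in\partial\phi(P_t(x)).$$
Indeed, $P_t(x)$ minimizes $t\phi(p)+\frac{1-t}2|p|^2-x\cdot p$. Monotonicity of $\partial\phi$ makes $P_t$ and $Q_t$ Lipschitz, with constants $1/(1-t)$ and $1/t$.

Put $u_t=Q_t-P_t$, which is locally bounded on $(0,1)\times\mathbb R^d$. The identity $Q_s(x+(s-t)u_t(x))=Q_t(x)$ shows that $Q$ is locally Lipschitz in $(t,x)$. It also shows that, along a random path,
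$$\Big|\frac d{dt}Q_t(X_t)\Big|\le\frac{|\dot X_t-u_t(X_t)|}t.\tag{F.2}$$

**Lemma F.1.** *Let $X$ be a bridge with $e=\mathcal A(X)-W^2<\infty$. For $0<t<1$,*
$$\|r(Q_t(X_t))\|_{L^2}\le\sqrt{\frac{(1-t)e}t},\qquad\|u_t(X_t)\|_{L^2}\le\sqrt{\mathcal A(X)}+\sqrt{\frac e{t(1-t)}}.$$

*Proof.* Let $\gamma$ be a trajectory of $(\mu^X,v^X)$, and set
$$\Gamma=\phi(\gamma_0)+\phi^*(\gamma_1)-\gamma_0\cdot\gamma_1,\qquad H=\int_0^1|\dot\gamma_s-(\gamma_1-\gamma_0)|^2ds.$$
The potentials are integrable, because they have affine minorants and $\phi(x)+\phi^*(T(x))=x\cdot T(x)$. Decomposition (D.1) gives $e=\mathbb E(H+2\Gamma)$.

Let $a=P_t(\gamma_t)-\gamma_0$ and $b=Q_t(\gamma_t)-\gamma_1$. Adding the subgradient inequalities for $\phi$ and $\phi^*$ at the point $(P_t(\gamma_t),Q_t(\gamma_t))$ gives $a\cdot b\ge-\Gamma$. Also,
$$|(1-t)a+tb|^2=|\gamma_t-(1-t)\gamma_0-t\gamma_1|^2\le t(1-t)H.$$
Expanding the square,
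$$(1-t)^2\,\mathbb E|a|^2+t^2\,\mathbb E|b|^2\le t(1-t)e.$$
Both claims follow, since $r(Q_t(\gamma_t))\le|b|$, $u_t(\gamma_t)=\gamma_1-\gamma_0+b-a$, and $\gamma_t$ has the law of $X_t$. ∎

**Proof of (b).** Put $\omega=\alpha(1-\alpha)$. By Lemma F.1, $Q_t(X_t)-X_t=(1-t)u_t(X_t)$ tends to zero in $L^2$ as $t\to1$. Thus $Q_t(X_t)\to X_1$ in $L^2$. For $0<\tau<1$, (F.1), (F.2) and the lemma give
$$\begin{aligned}\mathbb E|f(X_1)-f(Q_\tau(X_\tau))|&\le\frac4{\delta^2}\int_\tau^1\frac{\sqrt{(1-t)e}}{t^{3/2}}\Big(\|\dot X_t\|_{L^2}+\sqrt{\mathcal E}+\sqrt{\frac e{t(1-t)}}\Big)dt\\&\le\frac{4(\sqrt{2e\mathcal E}+e)}{\delta^2\tau}\le\frac{10\sqrt{e\mathcal E}}{\delta^2\tau}.\end{aligned}\tag{F.3}$$

We next bound the left side from below. For $\mu_0$-a.e. $x$, the function $\phi$ is finite near $x$ and differentiable at $x$. For such $x$,
$$(1-t)|P_t(y)-x|\le|y-(1-t)x-tT(x)|\longrightarrow0\quad\text{as }(t,y)\to(0,x).$$
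Subgradients are continuous at a point of differentiability, so $Q_t(y)\to T(x)$. By dominated convergence there is $\zeta\in(0,1)$, depending only on $\mu_0,\mu_1$, such that
$$\int\sup_{0<t<\zeta,\ |y-x|<\zeta}|f(Q_t(y))-f(T(x))|\,d\mu_0(x)\le\frac\omega2.$$
Choose $\tau=\zeta^2\omega/(2(1+\mathcal E))<\zeta$. Then $\mathbb P(|X_\tau-X_0|\ge\zeta)\le\tau\mathcal E/\zeta^2\le\omega/2$, and so
$$\mathbb E|f(Q_\tau(X_\tau))-f(T(X_0))|\le\omega.$$
Independence gives $\mathbb E|f(X_1)-f(T(X_0))|=2\omega$. The left side of (F.3) is therefore at least $\omega$, which yields
$$e\ge\frac{\delta^4\zeta^4\omega^4}{400\,(1+\mathcal E)^3}.$$
This proves (b). ∎

**Proof of (c).** Lemma F.1 with $e=0$ gives $Q_t(I_t(x_0,x_1))\in\operatorname{supp}\mu_1$ almost surely, for each $t\in(0,1)$. By continuity, this holds for all $x_0\in\mathbb R^d$ and all $x_1\in\operatorname{supp}\mu_1$.

Fix such an $x_1$, and take any $p$ and $q\in\partial\phi(p)$. For small $t$, the map $I_t(\cdot,x_1)$ is within $\frac12$ of the identity on the closed unit ball about $p$. By Brouwer's theorem, its image contains the ball of radius $\frac12$ about $p$. For small enough $t$, it thus contains $(1-t)p+tq$, where $Q_t$ takes the value $q$. Hence $q\in\operatorname{supp}\mu_1$.

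Since $\mu_1=T_\#\mu_0$, it follows that $\operatorname{supp}\mu_1$ is the closure of the range of $\partial\phi$. This equals the closure of the domain of $\phi^*$, which is convex. ∎
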